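# The Round Complexity of Reproducible Federated Learning with Probabilistically Activated Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many rounds non-convex Federated Learning (FL) needs if repeated runs are to return nearby models when the agents are activated at random. Let $N$ agents hold $L$-smooth costs with initial gap $\Delta$, let each be active with probability $p$, and put $T=L\Delta/\epsilon^2$. Variance reduction finds an $\epsilon$-stationary point in $O(T+T/(p\sqrt N)+(\ln N)/p)$ rounds, with outputs in a ball of radius $O(\Delta/\epsilon)$. We prove that the whole speedup is lost once the outputs must concentrate in a ball smaller by a constant factor. For $T\gtrsim\ln N$ and every radius from $0$ to $c\Delta/\epsilon$, the optimal dimension-free number of rounds is $\Theta(T/p)$. The lower bound holds for all randomized algorithms, with any number of local steps, even if all runs use the same seed. A matching algorithm returns the same model in every completed run. For non-uniform probabilities, $1/p$ is replaced by $\frac1N\sum_n1/p_n$, up to logarithmic factors.

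## I. Introduction

Federated Learning trains a model on data that remain on users' devices. A server sends its model to the agents, the agents compute on their own data, and the server combines the replies [1]. In a deployed system, batteries and channel quality decide who replies. A common model therefore lets agent $n$ be active in round $k$ with probability $p_n^k$ [2].

Rostami and Kia [3] set two goals for this model: fast convergence, and a small scatter of the results from run to run. They use SVRG [4] for the local updates. In simulations, they measure scatter by the circular error probable (CEP), the radius of the ball around the mean that holds half of the runs.

The first goal is well understood. With a common probability $p$, DASHA-PP [5] needs $O(T+T/(p\sqrt N))$ rounds after initialization. This is the square-root speedup of SPIDER and PAGE [6], [7], whose query complexity is optimal for individually smooth finite sums [8].

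Less is known about the second goal. A simulation can be made repeatable by controlling its seeds and execution order [9], but no seed controls which devices are online. Ahn et al. [10] initiated the theory of run-to-run deviation for convex problems, mostly with lower bounds for linear-span methods. Zhang et al. [11] showed that regularization can reconcile speed and reproducibility in convex problems; see also [12]. Replicability [13], [14] asks for identical outputs on fresh samples under a shared seed. Its lower bounds do not decide our question, since we ask only for nearby outputs and the whole population can be heard in $O((\ln N)/p)$ rounds. To our knowledge, it was not known whether the two goals of [3] are compatible for non-convex costs.

In this paper, we show that for dimension-free guarantees they are not. An algorithm that stops before $cT/p$ rounds has an instance on which every ball of radius $c\Delta/\epsilon$ receives a successful output with probability at most $e^{-cT}$. No local procedure, variance reduced or otherwise, avoids this. Conversely, $O(T/p)$ rounds suffice for exact reproducibility, without the factor $\ln N$ incurred by waiting for every agent at every step. For non-uniform probabilities, the quantity $\frac1N\sum_n1/p_n$, which weights an error term in the bound of [3], is the cost of reproducibility up to logarithms.

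*Organization*: Section II fixes notation and Section III states the problem. Section IV presents the algorithm. Section V contains the main results and proves the upper bounds. Section VI concludes. The lower bound is proved in the Appendix.

## II. Preliminaries

The letters $c$ and $C$ denote positive absolute constants, which may change between statements. Norms are Euclidean, or Frobenius for matrices, and $P_W$ is the orthogonal projection onto a subspace $W$. A function $F$ is $L$-smooth if $\nabla F$ is $L$-Lipschitz. In that case
$$|F(y)-F(x)-\langle\nabla F(x),y-x\rangle|\le \tfrac L2\|y-x\|^2. \tag{1}$$

For a subspace $V$, let $\operatorname{Sym}(V)=\operatorname{span}\{vv^\top:v\in V\}$, the symmetric matrices with range in $V$. A symmetric matrix splits as $y=y_+-y_-$, where $y_\pm$ are positive semidefinite (PSD) and $\langle y_+,y_-\rangle=0$. The maps $y\mapsto y_\pm$ are $1$-Lipschitz and preserve $\operatorname{Sym}(V)$, and $\nabla\|y_\pm\|^2=\pm2y_\pm$. Two PSD matrices have a non-negative inner product.

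We also recall Ville's inequality: a non-negative supermartingale started at $1$ ever exceeds $a$ with probability at most $1/a$.

## III. Problem statement

A server and $N\ge2$ agents seek a stationary point of
$$f(\theta)=\frac1N\sum_{n=1}^Nf_n(\theta),\qquad\theta\in\mathbb R^d .$$

**Assumption 1** (Local costs). Each $f_n$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

We call such a tuple $(f_n)$ an *instance*. We fix an accuracy $\epsilon>0$ and assume $T=L\Delta/\epsilon^2\ge1$.

**Assumption 2** (Activation). The indicators $\mathbf 1_n^k$ are independent, with $\Pr(\mathbf 1_n^k=1)=p_n^k$. The active set of round $k$ is $\mathcal A^k=\{n:\mathbf 1_n^k=1\}$.

An algorithm knows all these parameters. Its randomness is a seed $\omega$, shared by the server and the agents and independent of the activations. In round $k$, the server sees $\mathcal A^k$ and may tell the active agents everything it knows. Each active agent then makes up to $Q$ adaptive queries to $(f_n,\nabla f_n)$ at arbitrary points and reports the answers. After $K$ rounds, the server outputs $\hat\theta$. All rules are measurable, and memory, arithmetic and message length are unrestricted. Finite sums with identical summands fit this model, so our lower bound covers the algorithm of [3] with any number of snapshots and local steps.

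**Definition 1.** An algorithm is *$r$-reproducible* if for every instance there is a center $z(\omega)$ such that
$$\Pr\big(\|\nabla f(\hat\theta)\|\le\epsilon\ \text{ and }\ \|\hat\theta-z(\omega)\|\le r\big)\ge\tfrac14. \tag{2}$$
Let $K^\star(r)$ be the least $K$ for which, with some finite $Q$, an $r$-reproducible $K$-round algorithm exists in every dimension.

This is a weak requirement. It holds whenever the algorithm succeeds with probability $3/4$ and the CEP of $\hat\theta$ is at most $r$, whether the seed is fixed or redrawn between runs. Our algorithms achieve (2) with probability at least $3/4$.

## IV. Federated learning with planned lags

In our algorithm, the activations determine when a step is taken but not what the step is. The seed fixes in advance a lag $D_{n,t}\in\{0,1,\dots\}$ for each agent $n$ and step $t$. The lags are independent, with $\pi_{n,s}=\Pr(D_{n,t}\le s)$. Step $t$ uses the direction
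$$g_t=\frac1N\sum_{n=1}^N\Big[\nabla f_n(\theta_0)+\sum_{s=D_{n,t}}^{t-1}\frac{\nabla f_n(\theta_{t-s})-\nabla f_n(\theta_{t-s-1})}{\pi_{n,s}}\Big]. \tag{3}$$

> **Algorithm 1.** Input: step size $\delta$, number of steps $I$, lag distributions.
> 1. Set $\theta_0=0$ and $t=0$.
> 2. In each round, every active agent reports its gradient at all existing iterates that it has not yet evaluated.
> 3. At the end of each round, while $t<I$ and every agent $n$ has reported on $\theta_{\max\{t-D_{n,t},0\}}$, set $\theta_{t+1}=\theta_t-\delta g_t$ and increase $t$.
> 4. Once all agents have reported on $\theta_0,\dots,\theta_I$, output the first iterate with the smallest $\|\nabla f\|$. If this has not happened by round $K$, output $0$.

All completed runs with the same seed return the same point, and each agent evaluates $I+1$ gradients in total. We use two lag schedules:

- **(a)** $\pi_{n,s}=\min\{1,2^s/N\}$. About $2^s$ agents must have caught up to within $s$ steps.
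- **(b)** Given bounds $p_n^k\ge p_n>0$, put $\bar\tau=\frac1N\sum_n1/p_n$ and $D_{n,t}=D_n=\lfloor1/(p_n\bar\tau)\rfloor$. This schedule needs no seed.

Schedule (a) combines nested snapshots [15] with randomized telescoping [16]. Schedule (b) is an aggregated stale-gradient method, like MIFA [17], with its delays fixed in advance.

## V. Convergence analysis

**Theorem V.1** (Round complexity of reproducible FL). *Let $0\le r\le c\Delta/\epsilon$.*

*(i) If $p_n^k=p$ and $T\ge C\ln N$, then*
$$c\,\frac Tp\le K^\star(r)\le C\,\frac Tp,\qquad\text{whereas}\qquad K^\star\Big(\frac{30\Delta}{\epsilon}\Big)\le C\Big(T+\frac T{p\sqrt N}+\frac{\ln N}p\Big).$$

*(ii) If $p_n^k=p_n$ and $T\ge CN$, then*
$$\frac{c\,\bar\tau T}{\ln N}\le K^\star(r)\le C\,\bar\tau T\ln T .$$

For $T\ge C\sqrt N\ln N$, changing the radius by a constant factor thus changes the complexity by a factor of order at least $\min\{\sqrt N,1/p\}$. Below that threshold, the radius does not affect the order of the complexity. Theorem V.1 follows from the next two results, which allow time-varying probabilities.

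**Theorem V.2** (Lower bound). *Let $1\le m\le N/2$ and $mT/N\ge C\ln(2m)$. Suppose that $m$ of the agents satisfy $p_n^k\le q_k$ for all $k$, and that*
$$\min\Big\{K,\ \sum_{k=1}^K\ln\frac1{1-q_k}\Big\}\le\frac{c\,mT}N. \tag{4}$$
*For every $Q$ there is a dimension $d$ in which every $K$-round algorithm has an instance such that, for every center $z(\omega)$,*
$$\Pr\big(\|\nabla f(\hat\theta)\|\le\epsilon\ \text{ and }\ \|\hat\theta-z(\omega)\|\le c\Delta/\epsilon\big)\le\tfrac15e^{-cmT/N}.$$

The proof is in the Appendix. By a union bound, even a list of centers must be exponentially long to cover a constant fraction of the runs of a successful algorithm.

**Theorem V.3** (Upper bounds). *The event in (2) can be achieved with probability at least $3/4$ in each of the following cases.*

*(a) $r=0$, $p_n^k\ge q_k$ for all $n,k$, and $\sum_{k\le K}q_k\ge C(T+\ln N)$.*

*(b) $r=0$, $p_n^k\ge p_n$ for all $n,k$, and $K\ge C\bar\tau(T+N)\ln(NT)$.*

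*(c) $r=30\Delta/\epsilon$, $p_n^k=p$, and $K\ge C\big(T+T/(p\sqrt N)+(\ln N)/p\big)$.*

The rate in (c) is that of [5]; we rederive it only to bound the radius. All three parts use the following standard lemma (cf. [7]). Write $u_t=\|\theta_t-\theta_{t-1}\|$, with $u_t=0$ for $t\le0$.

**Lemma V.1.** *Let $\theta_0=0$ and $\theta_{t+1}=\theta_t-\delta g_t$, with $\delta=1/(2L(1+A))$ and $I=\lceil40(1+A)T\rceil$. Suppose that*
$$\sum_{t<I}\mathbb E\|g_t-\nabla f(\theta_t)\|^2\le A^2L^2\sum_{t\le I}\mathbb Eu_t^2<\infty. \tag{5}$$
*Then each of the events $\min_{t<I}\|\nabla f(\theta_t)\|\le\epsilon$ and $\max_{t\le I}\|\theta_t\|\le30\Delta/\epsilon$ has probability at least $0.9$.*

*Proof.* By (1),
$$f(\theta_{t+1})\le f(\theta_t)-\tfrac\delta2\|\nabla f(\theta_t)\|^2-\big(\tfrac1{2\delta}-\tfrac L2\big)u_{t+1}^2+\tfrac\delta2\|g_t-\nabla f(\theta_t)\|^2 .$$
Summing, and using (5) and $\frac L2+\frac{\delta A^2L^2}2\le\frac1{4\delta}$, we obtain
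$$\frac\delta2\sum_{t<I}\mathbb E\|\nabla f(\theta_t)\|^2+\frac1{4\delta}\sum_{t\le I}\mathbb Eu_t^2\le\Delta .$$
Hence $\mathbb E\min_{t<I}\|\nabla f(\theta_t)\|^2\le\epsilon^2/10$ and $\mathbb E(\sum_tu_t)^2\le4\delta\Delta I\le82\Delta^2/\epsilon^2$. Markov's inequality gives both claims. ∎

*Proof of Theorem V.3.* In (a) and (b) we run Algorithm 1 with the corresponding schedule, and with $\delta$ and $I$ from Lemma V.1. The center is the output of a completed run. It suffices to verify (5) with a constant $A$, and to show that the run completes with probability at least $0.9$.

For the analysis, let all agents be active after round $K$. Let $\mathrm{nx}_n(k)$ be the first round after $k$ in which agent $n$ is active. Let $S_t$ be the round at whose end $\theta_t$ is formed, with $S_t=0$ for $t\le0$. Given the seed, $S_t$ is a stopping time, and
$$S_{t+1}=\max\big\{S_t,\ \max_n\mathrm{nx}_n(S_{t-D_{n,t}})\big\}. \tag{6}$$
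The run completes in round $S_{\rm end}=\max_n\mathrm{nx}_n(S_I)$.

(a) Given the earlier lags, the $N$ brackets in (3) are independent with means $\nabla f_n(\theta_t)$. The variable $\mathbf 1[D_{n,t}\le s]/\pi_{n,s}$ has variance at most $N2^{-s}$. By Minkowski's inequality, the conditional variance of $g_t$ is at most $L^2(\sum_{s\ge0}2^{-s/2}u_{t-s})^2$. Since $\sum_s2^{-s/2}<4$, Young's convolution inequality gives (5) with $A=4$.

Let $\Pi(k)=\sum_{i\le\min\{k,K\}}q_i$. Since $e^{q/2}(q+2(1-q))\le2$ for $q\in[0,1]$, backward induction on $k$ gives
$$\mathbb E\,e^{[\Pi(\mathrm{nx}_n(k))-\Pi(k)]/2}\le2 .$$
Put $Z_t=\mathbb Ee^{\Pi(S_t)/2}$ and $s_0=\lceil\log_2N\rceil$. The lag $D_{n,t}$ is independent of the activations and the earlier lags. Bounding the maximum in (6) by a sum of exponentials therefore gives
$$Z_{t+1}\le Z_t+2\sum_{s=0}^{s_0}2^sZ_{t-s}.$$
As $1+2\sum_s4^{-s}<8$, induction yields $Z_t\le8^{t+s_0}$ for $t\ge-s_0$. Thus
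$$\Pr(S_{\rm end}>K)\le2N\,8^{I+s_0}e^{-\Pi(K)/2}\le0.1 .$$

(b) Here (3) telescopes, so $\|g_t-\nabla f(\theta_t)\|\le\frac LN\sum_n\sum_{s<D_n}u_{t-s}$. Since $\sum_nD_n\le N$, (5) holds with $A=1$.

Let $H=\ln(10N(I+1))$. With probability at least $0.9$, for all $n$ and $0\le t\le I$,
$$\mathrm{nx}_n(S_t)-S_t\le\lceil H/p_n\rceil\le2H\bar\tau(D_n+1).$$
As $D_n\le N$, induction in (6) then gives $S_t\le2H\bar\tau(t+N)$ for $t\ge-N$. Hence $S_{\rm end}\le2H\bar\tau(I+2N+1)\le K$.

(c) First wait until every agent has reported $h_{n,0}=\nabla f_n(0)$. Then take one step per round with $g_t=\frac1N\sum_nh_{n,t}$. Write $e_{n,t}=h_{n,t}-\nabla f_n(\theta_t)$ and $b_{n,t}=\nabla f_n(\theta_{t+1})-\nabla f_n(\theta_t)$. An active agent sets $h_{n,t+1}=h_{n,t}+b_{n,t}/p-e_{n,t}$, and an inactive agent keeps its value.

Given the past, the errors $e_{n,t+1}$ are independent. Dropping indices, each has mean $(1-p)e$, variance at most $2\|b\|^2/p+2p\|e\|^2$, and second moment
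$$(1-p)\|e-b\|^2+\tfrac{(1-p)^2}p\|b\|^2\le(1-\tfrac p2)\|e\|^2+\tfrac3p\|b\|^2 .$$
With $\Sigma=L^2\sum_t\mathbb Eu_t^2$, the second moment bound gives $\sum_t\mathbb E\|e_{n,t}\|^2\le6\Sigma/p^2$. The mean and variance then give
$$p\sum_t\mathbb E\|g_t-\nabla f(\theta_t)\|^2\le\frac{14\Sigma}{Np}.$$
So (5) holds with $A=4/(p\sqrt N)$. Finish as in line 4 of Algorithm 1, and take $z=0$. The initial and final waits each exceed $\lceil\ln(40N)/p\rceil$ rounds with probability at most $1/40$. ∎

*Proof of Theorem V.1.* The upper bounds are Theorem V.3. For $q_k=q$, the left side of (4) is at most $2qK$. Taking $m=\lfloor N/2\rfloor$ in Theorem V.2 proves (i).

For (ii), order the agents so that $p_1\le\dots\le p_N$. Since $m\ge\ln(2m)$, Theorem V.2 gives $K^\star(r)\ge cmT/(Np_m)$ for every $m\le N/2$. After dividing $c$ by $3$, this holds for every $m\le N$. Divide by $m$ and sum over $m$ to obtain $(1+\ln N)K^\star(r)\ge c\bar\tau T$. ∎

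***Remark*** (Time-varying probabilities): Suppose $p_n^k=q_k\le1/2$ and $T\ge C\ln N$. By Theorems V.2 and V.3, reproducibility becomes possible when $\sum_kq_k$ reaches order $T$. Each agent must then be active $\Theta(T)$ times on average, as in gradient descent with full participation.

***Remark*** (Dimension): The dimension in Theorem V.2 is finite but very large, at least doubly exponential in $mT/N$. The theorem settles the complexity of dimension-free guarantees, which is the form of the guarantees in [3] and [5]–[7]. It does not exclude round bounds that grow with $d$, even slowly.

## VI. Conclusions

We have determined the dimension-free round complexity of reproducible non-convex FL with probabilistically activated agents. It is $\Theta(L\Delta/(p\epsilon^2))$ for every radius up to $c\Delta/\epsilon$. The speedup that variance reduction gains across agents therefore comes with a worst-case scatter as large as the distance traveled, and neither local computation nor a fixed seed removes it. Future work may close the logarithmic gap for non-uniform probabilities, and decide whether the lower bound holds in polynomial dimension.

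## Appendix

We construct the hard instance, establish four lemmas, and then prove Theorem V.2.

The instance is a chain of $J$ levels. At each level, an agent points to the tensor square of the previous state, marked with that agent's identity. Every approximate stationary point has a large last block (Lemma A.1). A run stays near a subspace determined by its activations (Lemmas A.2 and A.4). Repeated squaring copies the marks so often that this random subspace is almost orthogonal to any fixed vector (Lemma A.3).

Gated chains come from [18], the alternation of links between two groups from [19], and random embeddings from [18], [20]. Tracing contributors from an output is in the spirit of fingerprinting [21].

**Construction.** Let agents $1,\dots,m$ satisfy $p_n^k\le q_k$. Level $j$ is held by $\mathcal N_j=\{1,\dots,m\}$ if $j$ is odd, and by $\mathcal N_j=\{m+1,\dots,2m\}$ if $j$ is even. With $e_0,\dots,e_m$ the standard basis of $\mathbb R^{m+1}$, let
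$$a_n=(e_0+e_n)/\sqrt2\quad(n\le m),\qquad a_n=e_0\quad(m<n\le2m).$$
Set $E_0=\mathbb R$, $E_j=\operatorname{Sym}(E_{j-1}\otimes\mathbb R^{m+1})$ and $E=E_1\times\dots\times E_J$. For $0\ne y\in E_{j-1}$ and $y'\in E_j$, define
$$U_n(y)=\frac{(y\otimes a_n)(y\otimes a_n)^\top}{\|y\|^2},\qquad\psi(y)=\frac{\|y_+\|^2}{1+\|y_+\|^2},\qquad\eta(y')=\sqrt{1+\|y'_-\|^2}-1,$$
$$\phi_n(y,y')=\psi(y)\Big(1+\frac{\langle y',U_n(y)\rangle}{10\sqrt{1+\|y'\|^2}}\Big),\qquad\phi_n(0,y')=0 .$$
Let $R_j=\max\{1,2^{j-J}J\}$. For $x\in E$ write $y_j=x_j/R_j$, and put $y_0=1$. Finally, define
$$G_n(x)=\sum_{1\le j\le J:\ n\in\mathcal N_j}R_j\big[\eta(y_j)-\phi_n(y_{j-1},y_j)\big],\qquad G=\frac1m\sum_{n=1}^{2m}G_n,\qquad\lambda=\frac1{900J}.$$

**Lemma A.1.** *(i) Each $G_n$ has a bounded gradient and is $C_0$-smooth for an absolute constant $C_0\ge1$. Moreover, $G(0)\le0$ and $G\ge-3.3J$.*

*(ii) If $\|x_J\|<J/2$, then $\|\nabla G(x)+\lambda x\|\ge1/1800$.*

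*Proof.* (i) The maps $\psi$, $\eta$ and $y\mapsto y/\sqrt{1+\|y\|^2}$ have bounded, Lipschitz derivatives, with absolute constants. Also,
$$\psi(y)\le\min\{1,\|y\|^2\},\quad\|\nabla\psi(y)\|\le2\|y\|,$$
$$\|U_n\|=1,\quad\|DU_n(y)\|\le\frac2{\|y\|},\quad\|D^2U_n(y)\|\le\frac C{\|y\|^2}.$$
By the product rule, $\psi U_n$ has a bounded, Lipschitz derivative, which vanishes at $0$. So $\phi_n$ has a bounded, Lipschitz gradient, again with absolute constants.

The summands of $G_n$ involve disjoint blocks, and $1\le R_{j-1}\le R_j\le2R_{j-1}$. This gives the first claim. The others follow from $\eta\ge0=\eta(0)$, $0\le\phi_n\le1.1$ and $\sum_jR_j\le3J$.

(ii) Since $R_J=J$, there is a first index $j\ge1$ with $\rho:=\|(y_j)_+\|<1/2$. Then $\psi(y_{j-1})\ge1/5$. Write $y=y_j$. For a unit PSD matrix $u$ chosen below, we differentiate in the block $x_j$ along
$$w=u+y_+/\rho,$$
omitting the second term if $\rho=0$. The matrix $w$ is PSD, and
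$$\|w\|\le2,\qquad\langle w,u\rangle\ge1,\qquad\langle y_+,w\rangle\ge\rho,\qquad\langle y,w\rangle\le2\rho<1 .$$
The derivative of $-G$ along $w$ has three parts: one from $-\eta(y)$, one from link $j$ (the terms $\phi_n(y_{j-1},y)$), and, if $j<J$, one from link $j+1$.

The part from $-\eta$ is $\langle y_-,w\rangle/\sqrt{1+\|y_-\|^2}\ge0$.

The part from link $j+1$ is zero if $\rho=0$. Otherwise $\partial_w\psi\ge2\rho/(1+\rho^2)^2\ge\psi(y)/\rho$ and $\|\partial_wU_n\|\le4/\rho$. Hence
$$\partial_w\phi_n(\cdot,y_{j+1})\ge(0.9-0.4)\,\psi(y)/\rho\ge0 .$$

If $\|y_-\|>1$, take $u=y_-/\|y_-\|$. The part from $-\eta$ is then at least $1/\sqrt2$, and the part from link $j$ is at least $-1/5$.

If $\|y_-\|\le1$, let $\bar U$ be the mean of $U_n(y_{j-1})$ over $n\in\mathcal N_j$. It is PSD, and $\|\bar U\|\ge1/2$ because $\langle U_n,U_{n'}\rangle=\langle a_n,a_{n'}\rangle^2\ge1/4$. Take $u=\bar U/\|\bar U\|$, and put $s=\sqrt{1+\|y\|^2}\le3/2$. Using $\langle y,u\rangle\le\rho$, we get
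$$\partial_w\frac{\langle y,\bar U\rangle}s=\frac{\|\bar U\|}{s^3}\Big[s^2\langle w,u\rangle-\langle y,u\rangle^2-\rho\langle y,u\rangle\Big]\ge\frac{\|\bar U\|(1-\rho^2)}{s^3}\ge\frac19 .$$
So the part from link $j$ is at least $\frac15\cdot\frac1{10}\cdot\frac19=\frac1{450}$.

In both cases $-\partial_wG\ge1/450$, while $\langle\lambda x_j,w\rangle\le\lambda J=1/900$. Since $\|w\|\le2$, the claim follows. ∎

For an activation pattern, let $W_0^k=E_0$ for all $k$. For $j\ge1$, let $V_j^0=\{0\}$ and
$$V_j^k=V_j^{k-1}+\sum_{n\in\mathcal A^k\cap\mathcal N_j}W_{j-1}^{k-1}\otimes a_n,\qquad W_j^k=\operatorname{Sym}(V_j^k),\qquad W^k=\prod_{j=1}^JW_j^k .$$
For $n\in\mathcal A^k$, define $V_j^{k,n}$, $W_j^{k,n}$ and $W^{k,n}$ by using $\{n\}$ in place of $\mathcal A^k$ in round $k$. Then $W^{k-1}\subseteq W^{k,n}\subseteq W^k$. Also, $W_J^K=\{0\}$ if $K<J$.

**Lemma A.2.** *For $n\in\mathcal A^k$ with $n\le2m$, the map $\nabla G_n$ sends $W^{k,n}$ into itself.*

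*Proof.* Let $x\in W^{k,n}$ and $n\in\mathcal N_j$. Agent $n$ does not hold level $j-1$, so $W':=W_{j-1}^{k,n}=W_{j-1}^{k-1}$, and
$$W'\otimes a_n\subseteq V_j^{k,n}\subseteq W'\otimes\mathbb R^{m+1}.$$
The gradient of the $j$th summand in $x_j$ is a linear combination of $y_j$, $(y_j)_-$ and $U_n(y_{j-1})$. These lie in $W_j^{k,n}$, by the first inclusion. For $j\ge2$, its gradient in $x_{j-1}$ is a linear combination of $y_{j-1}$, $(y_{j-1})_+$ and $(\mathrm{Id}\otimes a_n^\top)\,y_j\,(y_{j-1}\otimes a_n)$. These lie in $W'$, by the second inclusion. ∎

**Lemma A.3.** *Let $\ell\ge1$ be an integer with $J\ge9\ell+4\log_2m$ and $\Lambda:=\sum_{k\le K}\ln\frac1{1-q_k}\le\ell/6$. Then every fixed unit vector $\xi\in E_J$ satisfies*
$$\mathbb E\,\|P_{W_J^K}\,\xi\|^2\le5\cdot2^{-\ell}.$$

*Proof.* *Step 1: coordinates.* Identify $vv^\top$ with $v\otimes v$. Then $E_J$ is a subspace of a tensor product with one factor $\mathbb R^{m+1}$ for each node of a forest. The forest has two roots at level $J$, and each node at level $j\ge2$ has two children at level $j-1$.

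Let $\mathcal S$ be the span of all products $\bigotimes_va_{n(v)}$ with $n(v)\in\mathcal N_{\text{level}(v)}$. By induction on the level, $W_J^K$ lies in the span of those products for which $n(v)\in\mathcal A^{k(v)}$, for some rounds $k(v)\le K$ that strictly increase from child to parent.

Since $W_J^K\subseteq\mathcal S$, we may project $\xi$ onto $\mathcal S$ and normalize. So assume $\xi\in\mathcal S$. Its coordinates are indexed by labelings $\mathbf w$ of the nodes with letters $0,\dots,m$, and $\mu(\mathbf w)=\xi_{\mathbf w}^2$ is a probability distribution.

There are $M=2^{J-2\ell+1}$ nodes at level $2\ell$. From each, fix a path down to level $1$. Call the $\ell$ odd-level nodes of this path, read upward, a *column*. The columns are disjoint.

Give agents $1,\dots,m$ independent unit-rate Poisson processes on $[0,\infty)$. Cut $[0,\Lambda]$ into consecutive intervals of lengths $\ln\frac1{1-q_k}$. A process has a point in the $k$th interval with probability $q_k$. We can therefore couple the activations so that agent $n\le m$ is active in round $k$ only if its process has a point there.

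For a word $(n_1,\dots,n_i)$ of non-zero letters, let $t_0=0$, and let $t_l$ be the first point of process $n_l$ after $t_{l-1}$. The word is *late* if $t_i>\Lambda$. A labeled column is late if it begins with a late word.

If a product has a non-zero coordinate $\mathbf w$ with $\mathbf w_v=n\ge1$, then $n(v)=n$. Agents that are active in strictly increasing rounds do not form a late word. Hence every vector of $W_J^K$ vanishes on the labelings that have a late column, and
$$\|P_{W_J^K}\,\xi\|^2\le\mu(\text{no column is late}). \tag{A.1}$$

*Step 2: every odd-level node carries marks.* For $n\le m$, the $0$th coordinate of $a_n$ equals the sum of its other coordinates. By linearity, $\xi$ satisfies the same identity at each odd-level node $v$ when the other labels are fixed.

Let $\mathcal B$ be an event of positive $\mu$-probability determined by the other labels, and put $\alpha_n=\mu(\mathbf w_v=n\mid\mathcal B)^{1/2}$. The triangle inequality gives $\alpha_0\le\sum_{n\ge1}\alpha_n$. Since $\sum_{n\ge0}\alpha_n^2=1$, we get $\sum_{n\ge1}\alpha_n\ge1/\sqrt2$. Sort $\alpha_1,\dots,\alpha_m$ and use $\sum_{b\le m}\frac1{b(b+1)}<1$. For some $b\le m$, there are then $b$ non-zero letters with
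$$\alpha_n\ge\frac1{\sqrt2\,b(b+1)}. \tag{A.2}$$

*Step 3: one column.* Order the columns. Fix one, and let $\nu$ be its law under $\mu$ given any possible labels of the earlier columns. We claim that, with probability at least $1-2^{1-\ell}$ over the Poisson processes,
$$\nu(\text{the column is late})\ge\zeta:=m^{-4}81^{-\ell}. \tag{A.3}$$

Build a word one letter at a time. Given $n_1,\dots,n_{i-1}$, apply (A.2) to the $i$th node under $\nu$ conditioned on this prefix, obtaining $b_i$ letters. From time $t_{i-1}$, wait until each of these $b_i$ processes has had a point, and let $n_i$ be the last to do so.

Then $t_i$ is a stopping time. Given the past, $Y_i=t_i-t_{i-1}$ is the maximum of $b_i$ independent unit exponentials, so $e^{-Y_i}$ is the minimum of $b_i$ independent uniform variables. With $\gamma_i=\sqrt2\,b_i(b_i+1)$,
$$\mathbb E[\gamma_ie^{-2Y_i}\mid\text{past}]=\frac{2\gamma_i}{(b_i+1)(b_i+2)}<3 .$$
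By Ville's inequality, except with probability $2^{-\ell}$,
$$\gamma_1\cdots\gamma_i\le2^\ell3^ie^{2t_i}\qquad\text{for all }0\le i\le\ell .$$
Also, $t_\ell$ stochastically dominates a sum of $\ell$ independent unit exponentials, so
$$\Pr(t_\ell\le\Lambda)\le\Lambda^\ell/\ell!\le(e/6)^\ell\le2^{-\ell}.$$

Outside these two exceptional events, let $i\le\ell$ be the first index with $t_i>\Lambda$. Since $t_{i-1}\le\ell/6$ and $\gamma_i\le3m^2$,
$$\gamma_1\cdots\gamma_i\le m^2(6e^{1/3})^\ell\le m^29^\ell .$$
The word $(n_1,\dots,n_i)$ is late. By (A.2), the column begins with it with $\nu$-probability at least $(\gamma_1\cdots\gamma_i)^{-2}\ge\zeta$. This proves (A.3).

*Step 4: all columns.* Draw $\mathbf w\sim\mu$ independently of the Poisson processes. Let $X_i$ be the conditional probability that column $i$ is late, given the processes and the earlier columns. By (A.3), $\Pr(X_i<\zeta)\le2^{1-\ell}$. By Markov's inequality, except with probability $2^{2-\ell}$, at least half of the $X_i$ are at least $\zeta$. In that case
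$$\sum_iX_i\ge\zeta\,2^{J-2\ell}\ge(128/81)^\ell\ge\ell .$$
Because $(1-X)e^X\le1$, the product $\prod_ie^{X_i}\mathbf 1[\text{column }i\text{ is not late}]$ has expectation at most $1$. So the probability that no column is late is at most $2^{2-\ell}+e^{-\ell}\le5\cdot2^{-\ell}$. Taking expectations in (A.1) completes the proof. ∎

Lemma A.2 confines methods that stay in the span of their gradients. A general algorithm can query slightly outside $W^{k,n}$ and magnify the change in the answer. The next lemma removes this possibility.

**Lemma A.4.** *Let $F$ be $L_0$-smooth on a finite-dimensional Euclidean space. Let $\mathcal W$ be a finite family of subspaces with $\nabla F(W)\subseteq W$ for all $W\in\mathcal W$. For every $\kappa>0$, there are $\sigma>0$ and a $2L_0$-smooth function $\tilde F$ with $|\tilde F-F|\le\kappa$ and $\|\nabla\tilde F-\nabla F\|\le\kappa$ everywhere, such that*
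$$\tilde F(x)=\tilde F(P_Wx)\qquad\text{whenever }W\in\mathcal W\text{ and }\operatorname{dist}(x,W)<\sigma .$$

*Proof.* Call $W$ *invariant* if $\nabla F(W)\subseteq W$. Call it *flat* if $F=F\circ P_W$ within some positive distance of $W$. Intersections of invariant subspaces are invariant, so we may assume that $\mathcal W$ is closed under intersection. Fix $\gamma\in(0,1)$ with $(1+3\gamma)^{|\mathcal W|}\le2$.

We treat the subspaces in order of non-decreasing dimension, keeping all of them invariant and all treated ones flat. Let $F$ be the current function, $L'$ its smoothness constant, and $W$ the next subspace. Put
$$P=P_W,\qquad t=\|x-Px\|,\qquad\Phi(x)=F(Px)-F(x).$$
Invariance and (1) give $|\Phi|\le L't^2/2$. They also give $\nabla\Phi(x)=\nabla F(Px)-\nabla F(x)$, whose norm is at most $L't$.

For any $\rho>0$, there is a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes for $t\ge\rho$, and satisfies $|t\chi'|,|t^2\chi''|\le\gamma$. One obtains it as a sufficiently slow step function of $\ln t$. As a function of $x$, it has $\|\nabla\chi\|\le\gamma/t$ and Hessian operator norm at most $\gamma/t^2$. Let $F^+=F+\chi\Phi$. Then
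$$\nabla F^+(x)=(1-\chi)\nabla F(x)+\chi\nabla F(Px)+\Phi\,\nabla\chi. \tag{A.4}$$
This map is locally Lipschitz. Almost everywhere, its derivative has norm at most $L'+2\gamma L'+\gamma L'/2$. So $F^+$ is $(1+3\gamma)L'$-smooth. The value changes by at most $L'\rho^2/2$, the gradient changes by at most $2L'\rho$, and $W$ is now flat. It remains to check each $W'\in\mathcal W$.

Suppose $W\subseteq W'$. For $x\in W'$, all three terms of (A.4) lie in $W'$, since $\nabla\chi$ is parallel to $x-Px$. So $W'$ stays invariant. Such a subspace was not treated earlier.

Suppose $W\not\subseteq W'$. Then $W''=W\cap W'$ has smaller dimension than $W$, so it is already flat. The functions $\operatorname{dist}(x,W'')$ and $\max\{\operatorname{dist}(x,W),\operatorname{dist}(x,W')\}$ are norms on the quotient by $W''$, and hence equivalent. For small $\rho$, any $x$ within $\rho$ of both $W$ and $W'$ therefore lies in the flat neighborhood of $W''$. So does $Px$, because $P$ is a contraction that fixes $W''$. Thus $F(Px)=F(P_{W''}x)=F(x)$, that is, $\Phi(x)=0$. It follows that $F^+=F$ within distance $\rho$ of $W'$. Hence $W'$ stays invariant, and stays flat if it was flat.

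Choosing $\rho$ small enough at each of the finitely many steps proves the lemma. ∎

*Proof of Theorem V.2.* *Parameters.* Set
$$\epsilon_0=\frac1{2000},\qquad\beta=\frac{4C_0N\epsilon}{mL\epsilon_0},\qquad J=\Big\lfloor\frac{\epsilon_0\Delta}{4\epsilon\beta}\Big\rfloor=\Big\lfloor\frac{\epsilon_0^2\,mT}{16C_0N}\Big\rfloor,\qquad\ell=\Big\lfloor\frac J{18}\Big\rfloor .$$
For suitable $c$ and $C$, the hypotheses imply $J\ge9\ell+4\log_2m$ and $8\cdot2^{-\ell}\le\frac15e^{-cmT/N}$. They also imply that either $K<J$ or $\Lambda\le\ell/6$. In both cases the conclusion of Lemma A.3 holds.

*The instance.* For each $n\le2m$, the subspaces $W^{k,n}$ over all $k\le K$ and all activation patterns form a finite family. By Lemma A.2, we may apply Lemma A.4 to $G_n$ and this family, with $\kappa=10^{-5}$. This gives functions $\tilde G_n$ and a common $\sigma\le1/24$.

Let $\chi_0$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a linear isometry $\Gamma:E\to\mathbb R^d$, define
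$$\hat f_n(\theta)=\chi_0(\|\theta\|/B)\,\tilde G_n(\Gamma^\top\theta)+\frac\lambda4\|\theta\|^2,\qquad\hat f=\frac1m\sum_{n=1}^{2m}\hat f_n .$$
Each $\tilde G_n$ is Lipschitz. So the first term has a gradient bounded uniformly in $B\ge1$, and a smoothness constant at most $2C_0+O(1/B)$, with bounds independent of $d$ and $\Gamma$. Fix $B$ so large that each $\hat f_n$ is $4C_0$-smooth and $\|\nabla\hat f(\theta)\|>1$ whenever $\|\theta\|\ge B$.

Lemma A.1(i) gives $\hat f(0)-\inf\hat f\le4J$. For $\|\theta\|<B$ and $x=\Gamma^\top\theta$, the vector $\Gamma^\top\nabla\hat f(\theta)$ is within $2\kappa$ of $\nabla G(x)+\lambda x$. Since $1/1800-2\kappa>\epsilon_0$, Lemma A.1(ii) gives
$$\|\nabla\hat f(\theta)\|\le\epsilon_0\quad\Longrightarrow\quad\|\theta\|<B\ \text{ and }\ \|(\Gamma^\top\theta)_J\|\ge J/2. \tag{A.5}$$

Let $f_n(\theta)=\frac{L\beta^2}{4C_0}\hat f_n(\theta/\beta)$ for $n\le2m$, and $f_n=0$ otherwise. Then $f(\theta)=\frac{\epsilon\beta}{\epsilon_0}\hat f(\theta/\beta)$, and Assumption 1 holds. Accuracy $\epsilon$ for $f$ corresponds to accuracy $\epsilon_0$ for $\hat f$. Moreover, $\beta J/8\ge\epsilon_0\Delta/(64\epsilon)$. We may therefore work with the functions $\hat f_n$, accuracy $\epsilon_0$ and radius $J/8$.

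*Confinement of the algorithm.* Draw $\Gamma$ uniformly, and fix the seed and the activation pattern. Consider an auxiliary run in which agent $n\le2m$, in round $k$, is answered with $\tilde G_n\circ P_{W^{k,n}}$ in place of $\tilde G_n$. These answers involve $\Gamma$ only through its restriction to $W^{k,n}$. The subspaces used in earlier rounds all lie in $W^{k,n}$, so each query of that agent is a function of this restriction. Likewise, the output is a function of the restriction to $W^K$.

Let $\theta$ be one of these at most $NKQ+1$ points, and let $W$ be its subspace. Given $\Gamma|_W$, each unit vector of $W^\perp$ is mapped to a uniform unit vector orthogonal to $\Gamma W$. Therefore
$$\mathbb E\big[\operatorname{dist}(\Gamma^\top\theta,W)^2\ \big|\ \Gamma|_W\big]\le\frac{\|\theta\|^2\dim E}{d-\dim E}.$$
Take $d$ large, independently of the algorithm, the seed and the pattern. By Markov's inequality and a union bound, with probability at least $1-2^{-\ell}$, every such point with $\|\theta\|\le2B$ has $\operatorname{dist}(\Gamma^\top\theta,W)<\sigma$.

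On this event each auxiliary answer equals the true answer. This follows from Lemma A.4 if $\|\theta\|\le2B$, and from the vanishing cutoff otherwise. By induction over the queries, the two runs coincide. Now average over the seed and the activations. There is a fixed $\Gamma$ for which, with probability at least $1-2^{-\ell}$, the true output satisfies
$$\|\hat\theta\|>2B\qquad\text{or}\qquad\operatorname{dist}(\Gamma^\top\hat\theta,W^K)<\sigma. \tag{A.6}$$

*Conclusion.* Take this instance and any center $z(\omega)$, and put $\xi=(\Gamma^\top z(\omega))_J$. Suppose that (A.6) holds, $\|\nabla\hat f(\hat\theta)\|\le\epsilon_0$, and $\|\hat\theta-z(\omega)\|\le J/8$. By (A.5),
$$\|\xi\|\ge\frac{3J}8,\qquad\operatorname{dist}(\xi,W_J^K)\le\frac J8+\sigma\le\frac J6\le\frac{\|\xi\|}2 .$$
Hence $\xi\ne0$ and $\|P_{W_J^K}\xi\|^2\ge\frac34\|\xi\|^2$.

The vector $\xi$ depends only on the seed, and $W_J^K$ depends only on the activations. By Lemma A.3 and Markov's inequality, this event has probability at most $\frac{20}3\,2^{-\ell}$. Adding the probability that (A.6) fails gives a total of at most $8\cdot2^{-\ell}\le\frac15e^{-cmT/N}$. ∎
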